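# On the Basic Constraint Qualification and Duality Gaps for Infinite Systems of Convex Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The basic constraint qualification (BCQ) supplies Lagrange multipliers for convex programs that have a solution. We study what it implies for those that have none. Suppose that the Banach space contains no copy of $c_0$ and that the constraints depend upper semicontinuously on an index in a $\sigma$-compact space. We prove that the BCQ at every feasible point then excludes a duality gap for each continuous convex objective with bounded feasible sublevel sets. The proof rests on a Baire type theorem for support functionals. For compactly indexed systems with a Slater point, a bounded feasible set and the BCQ, we also determine how the dual values obtained from $m$ constraints approach the optimal value. For all such systems, the convergence is pointwise, uniform over 1-Lipschitz objectives, finite, or uniformly finite exactly when the space, respectively, contains no copy of $c_0$, has nontrivial type, is reflexive, or is finite-dimensional.

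**Keywords** system of convex inequalities, basic constraint qualification, duality gap, support functional, strong CHIP

**MR(2020) Subject Classification** 90C34, 90C25, 90C46; 46B20, 41A65

## 1 Introduction

Throughout, $X$ denotes a real Banach space, $C$ a closed convex set in $X$, and $\{g_i : i\in I\}$ a nonempty family of continuous convex functions from $X$ to $\mathbb R$. We write $S$ for the solution set of the system
$$g_i(x)\le 0,\qquad i\in I, \tag{SCI}$$
and suppose that $K:=C\cap S$ is nonempty. An *objective* is a continuous convex function $f:X\to\mathbb R$. Its optimal value is $V(f):=\inf_K f$, and the best Lagrangian bound available from $m$ constraints is
$$V_m(f):=\sup\Big\{\inf_{z\in C}\Big(f(z)+\sum_{j=1}^m\lambda_jg_{i_j}(z)\Big):\ \lambda_j\ge0,\ i_j\in I\Big\}. \tag{1.1}$$
These numbers increase to the Lagrange dual value $V_\infty(f)\le V(f)$.

The BCQ for infinite systems was developed by Li, Nahak and Singer [1] in finite dimensions and by Li and Ng [2, 3] in Banach spaces. Ye and Li [4] characterized it in reflexive spaces by the upper semicontinuity of cones of active subgradients. It is equivalent to the existence of multipliers for every objective that attains its infimum on $K$; see [5, 6]. For other objectives, duality theorems usually assume compactness or a closedness condition of Farkas–Minkowski type [7, 8]. The latter implies the BCQ, and is equivalent to it when $K$ is weakly compact. For a recent study of relaxation gaps under Slater type conditions, see [9].

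Two questions arise in infinite dimensions. First, a bounded program in a nonreflexive space may have no solution. Does the BCQ say anything about such a program? Second, in $\mathbb R^n$ the multipliers can be placed on $n$ constraints (cf. [10]), whereas in general the BCQ only makes their number finite. Does it conceal a uniform bound?

We answer both questions for $\sigma$-compact index sets and upper semicontinuous dependence on the index. This setting includes all countable systems and the compactly indexed systems of [3] and [4, Proposition 3.1]. Theorem 4.1 shows that, if $X$ contains no copy of $c_0$ and $K$ is bounded, the BCQ gives $V_\infty(f)=V(f)$ for every objective. It also gives one integer $m$ such that every linear objective is bounded below by means of $m$ constraints. No Slater condition is needed, and both conclusions can fail in every space containing $c_0$. For compactly indexed systems with a Slater point and bounded $K$, Theorem 4.2 identifies the spaces in which the BCQ forces each of four kinds of convergence of $V_m$ to $V$. Applications to the strong CHIP and to constrained approximation are given in Section 5.

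The main tool is Theorem 3.1. It states that, in a space without $c_0$, if countably many closed sets cover the support functionals of a bounded closed convex set, then a finite sum of these sets is somewhere dense. Under the Radon–Nikodým property this follows from Baire's theorem, because the support functionals are then residual [11]. Already for the unit ball of $L_1[0,1]$, however, they are of first category. The closest result we know for spaces without $c_0$ is due to Fonf [12] (see also [13]): in the separable case, if a James boundary of the dual ball is an increasing union of a sequence of sets, then one of them is norming. That result concerns weak\* closed convex hulls, while we need sums of a fixed length. Our use of finite sets that cannot be translated is related to the compact variational principle in [14, Chapter V].

## 2 Preliminaries

The closed unit balls of $X$ and $X^*$ are denoted by $\mathbf B$ and $\mathbf B^*$. Topological terms refer to the norm unless stated otherwise, and a *copy* of $c_0$ is a subspace isomorphic to $c_0$. We write $\partial f(x)$ for the subdifferential and $N_Z(x)$ for the normal cone of a convex set $Z$ at $x\in Z$. The members of $\bigcup_{x\in Z}N_Z(x)$, including $0$, are the *support functionals* of $Z$. For $x\in K$, put
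$$I(x):=\{i\in I:g_i(x)=0\},\qquad N'(x):=\operatorname{cone}\Big(\bigcup_{i\in I(x)}\partial g_i(x)\Big),$$
where $\operatorname{cone}$ is the convex cone hull and $\operatorname{cone}\emptyset=\{0\}$.

**Definition 2.1** *The system* (SCI) *satisfies the BCQ relative to $C$ if*
$$N_K(x)=N_C(x)+N'(x)\qquad\text{for every }x\in K.$$

We use the standard calculus of subdifferentials and normal cones [15]. In particular, if $Z$ is closed and convex and a continuous convex function $g$ is negative somewhere on $Z$, then the inequality $g\le0$ satisfies the BCQ relative to $Z$. The same holds for finitely many functions that are negative at a common point of $Z$.

The next result is due to Bessaga and Pełczyński; see [16, Chapter V].

**Proposition 2.1** *Suppose that $X$ contains no copy of $c_0$. If the sums $\sum_{n\in F}v_n$, over all finite $F\subset\mathbb N$, form a bounded set, then $v_n\to0$.*

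Ekeland's principle and the sum rule give the following statement; see [15].

**Proposition 2.2** *Let $Z$ be a closed convex set in a Banach space $Y$, and let $\Phi$ be a continuous convex function on $Y$ that is bounded below on $Z$. For $z_0\in Z$ and $\varepsilon>0$, there is $z\in Z$ such that $\Phi(z)\le\Phi(z_0)$ and $\partial\Phi(z)+N_Z(z)$ contains an element of norm at most $\varepsilon$.*

For linear $\Phi$ this yields the Bishop–Phelps theorem: the support functionals of a nonempty bounded closed convex set are dense.

A Banach space $Y$ has *type* $p\in[1,2]$, with constant $\tau$, if
$$\mathbb E\Big\|\sum_j\epsilon_jy_j\Big\|\le \tau\Big(\sum_j\|y_j\|^p\Big)^{1/p}$$
for all finite families $(y_j)$, where the $\epsilon_j$ are independent random signs. Let $p(Y)$ be the supremum of such $p$. The type is *nontrivial* if $p(Y)>1$. A space of nontrivial type contains no copy of $c_0$.

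**Proposition 2.3** *Let $Y$ be a Banach space.*

(i) ([17, Chapter 13]) *$p(Y)>1$ if and only if $p(Y^*)>1$.*

(ii) (Maurey; see [18]) *Suppose that $Y$ has type $p$ with constant $\tau$, and that $y$ is a convex combination of vectors of norm at most $s$. For each $n$, some average of $n$ of these vectors, with repetitions allowed, lies within $2\tau sn^{1/p-1}$ of $y$.*

(iii) (Maurey and Pisier [19]) *If $\dim Y=\infty$, then for each $n$ there are $w_1,\dots,w_n\in Y$ with $\frac12\|t\|_{p(Y)}\le\|\sum_jt_jw_j\|\le\|t\|_{p(Y)}$ for all $t\in\mathbb R^n$.*

We end this section with three elementary properties of the values (1.1).

**Lemma 2.1** (i) *$V_{m+n}(x^*+y^*)\ge V_m(x^*)+V_n(y^*)$ for $x^*,y^*\in X^*$.*

(ii) *Let $x\in K$ and $-x^*=c^*+\sum_{j=1}^n\lambda_ja_j^*$, where $c^*\in N_C(x)$, $\lambda_j\ge0$, $i_j\in I(x)$ and $a_j^*\in\partial g_{i_j}(x)$. Then*
$$\langle x^*,z\rangle+\sum_{j=1}^n\lambda_jg_{i_j}(z)\ge\langle x^*,x\rangle\qquad\text{for all }z\in C, \tag{2.1}$$
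*and hence $V_n(x^*)=V(x^*)$.*

(iii) *Suppose that $K$ is bounded. For each objective $f$ there is $x^*\in X^*$ such that*
$$V(f)-V_m(f)\le V(x^*)-V_m(x^*)\qquad\text{for all }m.$$
*If $f$ is 1-Lipschitz, one can take $x^*\in\mathbf B^*$.*

*Proof* For (i), add the two Lagrangians. For (ii), use $g_{i_j}(z)\ge\langle a_j^*,z-x\rangle$ and $\langle c^*,z-x\rangle\le0$.

In (iii), $V(f)$ is finite because $f$ has a continuous affine minorant. Separating the epigraph of $f$ from $K\times(-\infty,V(f)]$ gives $x^*\in X^*$ and $b\in\mathbb R$ such that $x^*+b\le f$ on $X$ and $x^*+b\ge V(f)$ on $K$. Thus $V_m(f)\ge V_m(x^*)+b$ and $V(f)\le V(x^*)+b$. An affine minorant of a 1-Lipschitz function is 1-Lipschitz. ∎

## 3 A Category Theorem for Support Functionals

In this section $K$ is any nonempty bounded closed convex subset of $X$. A *support pair* is a pair $(x,x^*)$ with $x\in K$ and $x^*\in N_K(x)$. The support pairs form a closed subset of $X\times X^*$, which we equip with the maximum norm.

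For a nonempty finite set $J$, a *$J$-configuration* is a family $\mathbf p=(x_j,x_j^*)_{j\in J}$ of support pairs. We compare two configurations up to a common translation of their points. If $\mathbf q=(y_j,y_j^*)_{j\in J}$, put
$$\Delta(\mathbf p,\mathbf q):=\max\Big\{\inf_{v\in X}\max_{j\in J}\|y_j-x_j-v\|,\ \max_{j\in J}\|y_j^*-x_j^*\|\Big\}. \tag{3.1}$$
This is a pseudometric, and balls and open sets of configurations will refer to it. A $(J\times E)$-configuration consists of one $J$-configuration for each $e\in E$; we call these its *blocks*. Passing to a fixed block does not increase $\Delta$.

**Definition 3.1** *Let $\delta>0$. The configuration $\mathbf p$ is $\delta$-rigid if there is $\eta>0$ such that $\Delta(\mathbf p,\mathbf q)<\eta$ implies $\max_j\|y_j-x_j\|\le\delta$.*

Two lemmas are needed. The first extends the Bishop–Phelps theorem to configurations and holds in every Banach space.

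**Lemma 3.1** *Let $\mathcal W$ be a nonempty open set of $J$-configurations. Then the set*
$$\Big\{\sum_{j\in J}y_j^*:\ (y_j,y_j^*)_{j\in J}\in\mathcal W\Big\}$$
*is dense in some ball of $X^*$.*

*Proof* Let $\mathcal W$ contain the open ball of radius $3\theta$ about $\mathbf p=(x_j,x_j^*)_{j\in J}$, and put $m=|J|$. Give $X^J$ the maximum norm and consider the seminorm
$$\rho(\mathbf u):=\inf_{v\in X}\max_j\|u_j-v\|.$$
It is dominated by the norm and vanishes on constant families. Hence every subgradient $(u_j^*)$ of $\rho$ satisfies
$$\sum_j\|u_j^*\|\le1,\qquad\sum_ju_j^*=0. \tag{3.2}$$

Let $0<\varepsilon<\theta$, and let $h^*\in X^*$ satisfy $\|h^*\|\le\min\{\theta,\theta^2/(1+\operatorname{diam}K)\}$. Apply Proposition 2.2 on $K^J$, starting from $\mathbf x=(x_j)$, to
$$\Phi(\mathbf y):=\theta\rho(\mathbf y-\mathbf x)-\sum_j\langle x_j^*+h^*/m,\ y_j-x_j\rangle .$$
We obtain a configuration $\mathbf q=(y_j,y_j^*)_{j\in J}$ with $\Phi(\mathbf y)\le0$ and
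$$y_j^*=x_j^*+h^*/m-\theta u_j^*+w_j^*, \tag{3.3}$$
where $(u_j^*)$ satisfies (3.2) and $\sum_j\|w_j^*\|\le\varepsilon$.

Since $\langle x_j^*,y_j-x_j\rangle\le0$, the inequality $\Phi(\mathbf y)\le0$ gives
$$\theta\rho(\mathbf y-\mathbf x)\le\|h^*\|\operatorname{diam}K\le\theta^2 .$$
By (3.3), $\|y_j^*-x_j^*\|<3\theta$ for each $j$. Therefore $\mathbf q\in\mathcal W$. Summing (3.3), we find
$$\Big\|\sum_jy_j^*-\sum_jx_j^*-h^*\Big\|\le\varepsilon .$$
As $\varepsilon$ is arbitrarily small, the lemma follows. ∎

**Lemma 3.2** *Suppose that $X$ contains no copy of $c_0$. Let $\mathcal W$ be a nonempty open set of $J$-configurations and let $\delta>0$. Then, for some finite set $E$, there is a $\delta$-rigid $(J\times E)$-configuration whose blocks all belong to $\mathcal W$.*

*Proof* Suppose not. Choose $\mathbf p^\emptyset\in\mathcal W$ and $\gamma\in(0,\delta]$ such that $\mathcal W$ contains the open ball of radius $\gamma$ about $\mathbf p^\emptyset$. Put $\gamma_n=2^{-n}\gamma$. We construct vectors $v_n$ and, for all finite $F\subset\mathbb N$, configurations $\mathbf p^F$ with points $x_j^F$, such that $\Delta(\mathbf p^\emptyset,\mathbf p^F)\le\sum_{l\in F}\gamma_l$.

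Assume that $\mathbf p^F$ is defined for all $F\subseteq\{1,\dots,n-1\}$. These configurations lie in $\mathcal W$, so the configuration having them as blocks is not $\delta$-rigid. Hence there is a configuration at distance less than $\gamma_n$ from it in which some point has moved by more than $\delta$. Denote by $\mathbf p^{F\cup\{n\}}$ its block corresponding to $\mathbf p^F$. The required bound on $\Delta$ follows from the triangle inequality. By (3.1), there is a single vector $v_n$ such that
$$\|x_j^{F\cup\{n\}}-x_j^F-v_n\|<\gamma_n\qquad\text{for all }j\in J,\ F\subseteq\{1,\dots,n-1\}. \tag{3.4}$$
In particular, $\|v_n\|>\delta-\gamma_n\ge\delta/2$.

Now fix $j\in J$ and a finite set $F$. Adding the elements of $F$ in increasing order and using (3.4), we get
$$\Big\|\sum_{n\in F}v_n\Big\|\le\|x_j^F-x_j^\emptyset\|+\gamma\le\operatorname{diam}K+\gamma .$$
This contradicts Proposition 2.1. ∎

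We can now prove the main result of this section.

**Theorem 3.1** *Suppose that $X$ contains no copy of $c_0$, and let $K\subset X$ be nonempty, bounded, closed and convex. Let $A_1\subseteq A_2\subseteq\cdots$ be closed subsets of $X^*$ whose union contains all support functionals of $K$. Then there are $k$ and $m$ such that the $m$-fold sum $A_k+\cdots+A_k$ is dense in some ball of $X^*$.*

*Proof* Let $J_0$ be a singleton and $\mathcal W_0$ the set of all $J_0$-configurations. For $k\ge1$ we construct finite sets $J_k=J_{k-1}\times E_k$ and nonempty open sets $\mathcal W_k$ of $J_k$-configurations. For $j\in J_k$, let $P_{k,j}\subset X\times X^*$ be the set of $j$-th pairs of members of $\mathcal W_k$. We require that:

(a) every block of every member of $\mathcal W_k$ belongs to $\mathcal W_{k-1}$;

(b) $\operatorname{diam}P_{k,j}\le2^{1-k}$ for each $j\in J_k$;

(c) for each $j\in J_k$, either $P_{k,j}\subseteq X\times A_k$, or $\overline{P_{k,j}}\cap(X\times A_k)=\emptyset$.

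Given $\mathcal W_{k-1}$, Lemma 3.2 provides a $2^{-k}$-rigid configuration with all blocks in $\mathcal W_{k-1}$. A sufficiently small open ball about it satisfies (a) and (b): the radius controls the functionals, and rigidity controls the points.

To obtain (c), consider the indices $j\in J_k$ one at a time. If all members of the current open set have their $j$-th functional in $A_k$, make no change. Otherwise choose a member whose $j$-th functional $x_j^*$ is outside $A_k$. Replace the current set by an open ball about this member that is contained in the current set and has radius less than $\operatorname{dist}(x_j^*,A_k)$. All properties already obtained pass to nonempty open subsets, so after finitely many steps we have $\mathcal W_k$.

Call $j\in J_k$ *settled* if the first alternative in (c) holds. If all indices in some $J_k$ are settled, Lemma 3.1 applied to $\mathcal W_k$ proves the theorem with $m=|J_k|$.

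Suppose instead that every $J_k$, $k\ge1$, contains an unsettled index. By (a),
$$\emptyset\ne P_{k+1,(j,e)}\subseteq P_{k,j}.$$
Since $A_k\subseteq A_{k+1}$, it follows that $j$ is unsettled whenever $(j,e)$ is. König's lemma therefore gives unsettled indices $j_k\in J_k$ with $P_{k+1,j_{k+1}}\subseteq P_{k,j_k}$ for all $k$. By (b) and completeness, the closures of these sets have a common point $(x,x^*)$. It is a support pair, and (c) shows that $x^*$ belongs to no $A_k$. This contradicts the hypothesis. ∎

**Remark 3.1** One cannot always take $m=1$. For the unit ball of $L_1[0,1]$, let $A_k$ consist of the functions in $L_\infty[0,1]$ whose modulus equals their norm on a set of measure at least $1/k$. These sets are closed and nowhere dense, and they cover the support functionals.

## 4 The BCQ and the Duality Gap

We return to (SCI), with $K=C\cap S$.

**Theorem 4.1** *Suppose that $X$ contains no copy of $c_0$, that $I$ is a $\sigma$-compact Hausdorff space, and that $i\mapsto g_i(z)$ is upper semicontinuous for each $z\in C$. Suppose that* (SCI) *satisfies the BCQ relative to $C$. Then the following assertions hold.*

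(i) *If $K$ is bounded, there are $m\in\mathbb N$ and $M>0$ with the following property. For every $x^*\in X^*$ there exist $i_1,\dots,i_m\in I$ and $\lambda_1,\dots,\lambda_m\ge0$ such that*
$$\langle x^*,z\rangle+\sum_{j=1}^m\lambda_jg_{i_j}(z)\ge-M\|x^*\|\qquad\text{for all }z\in C. \tag{4.1}$$

(ii) *If $f$ is an objective and $\{x\in K:f(x)\le c\}$ is bounded for some real $c>V(f)$, then $V_\infty(f)=V(f)$.*

*Proof* (i) Write $I$ as the union of nonempty compact sets $I_1\subseteq I_2\subseteq\cdots$. Let $A_k$ consist of all $x^*$ for which there exist $i_1,\dots,i_k\in I_k$ and $\lambda_1,\dots,\lambda_k\in[0,k]$ with
$$\langle x^*,z\rangle\le k+\sum_{j=1}^k\lambda_jg_{i_j}(z)\qquad\text{for all }z\in C. \tag{4.2}$$
The function $(\lambda,i)\mapsto\lambda g_i(z)$ is upper semicontinuous on $[0,\infty)\times I$. Hence (4.2) defines a closed subset of $X^*\times[0,k]^k\times I_k^k$. Its projection $A_k$ is closed because the other factors are compact. Moreover,
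$$A_k\subseteq A_{k+1},\qquad A_k+A_l\subseteq A_{k+l}. \tag{4.3}$$

By the BCQ and (2.1), every support functional of $K$ belongs to some $A_k$. Theorem 3.1 and (4.3) now show that some $A_n$ contains a nonempty open ball $U$. By the Bishop–Phelps theorem, $-U$ contains a support functional $y^*$, say $y^*\in A_l$. With $m=n+l$, we have $A_m\supseteq U+y^*\supseteq r\mathbf B^*$ for some $r>0$. Applying (4.2) to $-rx^*/\|x^*\|$ and rescaling gives (4.1) with $M=m/r$. For $x^*=0$, take zero multipliers.

(ii) Assume first that $K\subseteq R\mathbf B$ for some $R>0$. By (4.1) and Lemma 2.1(i),
$$V_n(y^*)=V(y^*)\quad\Longrightarrow\quad V(x^*)-V_{n+m}(x^*)\le(M+R)\|x^*-y^*\|. \tag{4.4}$$
By the BCQ and Lemma 2.1(ii), the equality on the left holds for some $n$ whenever $-y^*$ is a support functional. Such $y^*$ are dense. Thus $V_\infty(x^*)=V(x^*)$ for every $x^*$, and Lemma 2.1(iii) extends this equality to all objectives.

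In the general case, add the inequality $f-c\le0$ to the system, with a new isolated index. The enlarged system has a nonempty bounded feasible set, on which the infimum of $f$ is still $V(f)$. In particular, $V(f)$ is finite. Since $f-c$ is negative somewhere on $K$, the new inequality satisfies the BCQ relative to $K$. Hence the enlarged system satisfies the BCQ relative to $C$.

Let $t<V(f)$. The bounded case gives $\mu\ge0$ and finitely many $\lambda_j\ge0$ such that
$$f+\mu(f-c)+\sum_j\lambda_jg_{i_j}\ge t\qquad\text{on }C.$$
Dividing by $1+\mu$, we obtain $V_\infty(f)\ge(t+\mu c)/(1+\mu)\ge t$. Let $t\uparrow V(f)$. ∎

**Remark 4.1** (a) The BCQ cannot be replaced by the Abadie CQ of [4], which only requires $N_C(x)+N'(x)$ to be weak\* dense in $N_K(x)$. Take $C=X=\ell_1$, $I=\{-1,1\}^{\mathbb N}$ and $g_i(x)=\sum_ni_nx_n-1$. Then $K=\mathbf B$. The Abadie CQ holds because, for $\|x\|=1$, the subdifferential of the norm is the weak\* closed convex hull of the active sign sequences. However, $V_\infty(x^*)=-\infty$ for every $x^*\in\ell_\infty$ that takes infinitely many values.

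(b) The boundedness assumption in (ii) cannot be omitted. In $\mathbb R^2$, describe the set $x_2\ge e^{x_1}$ by all its tangent half-planes. The BCQ holds, but $f(x)=x_2$ has $V(f)=0$ and $V_\infty(f)=-\infty$.

We next show that the assumption on $X$ is exact, and determine when stronger conclusions hold. For this we use a smaller class of systems.

**Definition 4.1** *The system* (SCI)*, together with $C$, is called regular if:*

(a) *$I$ is a compact metric space and $i\mapsto g_i(x)$ is upper semicontinuous for each $x\in X$;*

(b) *$G(\bar x)<0$ for some $\bar x\in C$, where $G:=\sup_{i\in I}g_i$;*

(c) *$K$ is bounded and the BCQ relative to $C$ holds.*

*For such a system, put*
$$e_m:=\sup\{V(f)-V_m(f):\ f\text{ is convex and 1-Lipschitz on }X\}.$$

**Remark 4.2** For a regular system, $G$ is finite, convex and lower semicontinuous, and hence continuous. Also, the supremum in (1.1) is attained. Indeed, the inner infimum is upper semicontinuous in $(\lambda_j,i_j)_{j\le m}$ and is at most $f(\bar x)+G(\bar x)\sum_j\lambda_j$, so its superlevel sets are compact.

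All the examples below come from the following lemma.

**Lemma 4.1** *Let $C=X$, and let $I=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. Suppose that $S$ is bounded, that the $g_i$ have a common Lipschitz constant, and that $g_i(0)=-1$ for all $i$. If*
$$\limsup_ng_n(x)\le g_\infty(x)\ \text{ for }x\in X,\qquad\limsup_ng_n(x)<0\ \text{ for }x\in S,$$
*then the system is regular.*

*Proof* Only the BCQ needs checking. Let $x\in S$. On some neighbourhood of $x$, all but finitely many $g_n$ are negative. Hence $S$ coincides near $x$ with the solution set of a finite subsystem, and the two sets have the same normal cone at $x$. That subsystem has $0$ as a Slater point, so it satisfies the BCQ. ∎

The upper estimate in the next proposition combines Theorem 4.1 with Maurey's lemma. Approximation of this kind also underlies the dimension-free Helly theorems of [20]. Here (4.1) absorbs the approximation error on the whole of $C$, which may be unbounded.

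**Proposition 4.1** (i) *If $X^*$ has type $p>1$, then every regular system on $X$ satisfies $e_m=O(m^{1/p-1})$ as $m\to\infty$.*

(ii) *If $\dim X=\infty$, there is a regular system on $X$ with $e_m\ge c\,m^{1/p(X^*)-1}$ for all $m\ge1$, where $c>0$ is an absolute constant.*

*Proof* (i) By Proposition 2.3(i), $X$ contains no copy of $c_0$. After a translation we may assume that $\bar x=0$, that $G\le0$ on $r\mathbf B$ for some $r>0$, and that $K\subseteq R\mathbf B$. Let $m$ and $M$ be as in Theorem 4.1.

Fix $x^*\in\mathbf B^*$ and $n\ge1$, and put $\varepsilon=n^{1/p-1}$. Choose $x\in K$ and $y^*\in-N_K(x)$ with $\|x^*-y^*\|\le\varepsilon$. By the BCQ, $-y^*=c^*+b^*$, where $c^*\in N_C(x)$ and $b^*=\sum_j\lambda_ja_j^*$ is a finite nonnegative combination of nonzero subgradients of active constraints.

For $z\in r\mathbf B$ we have $\langle a_j^*,z-x\rangle\le G(z)\le0$, so $r\|a_j^*\|\le\langle a_j^*,x\rangle$. Since $0\in C$, we also have $\langle c^*,x\rangle\ge0$. Consequently,
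$$s:=\sum_j\lambda_j\|a_j^*\|\le r^{-1}\langle-y^*,x\rangle\le2R/r .$$
If $s>0$, then $b^*$ is a convex combination of the vectors $sa_j^*/\|a_j^*\|$. Proposition 2.3(ii) gives an average $\tilde b^*$ of $n$ of them with $\|b^*-\tilde b^*\|\le2\tau s\varepsilon$. If $s=0$, put $\tilde b^*=0$.

By Lemma 2.1(ii), $\tilde y^*:=-c^*-\tilde b^*$ satisfies $V_n(\tilde y^*)=V(\tilde y^*)$. From (4.4) and Lemma 2.1(iii) we conclude that
$$e_{n+m}\le(M+R)(1+4\tau R/r)\,n^{1/p-1}.$$

(ii) By the Josefson–Nissenzweig theorem [16, Chapter XII], there is a weak\* null sequence $(z_k^*)$ of norm-one functionals. For every finite-dimensional subspace $F\subset X^*$,
$$\liminf_k\operatorname{dist}(z_k^*,F)\ge\tfrac12 .$$
Otherwise some $w^*\in F$ and $a<\frac12$ would satisfy $\|z_k^*-w^*\|\le a$ for infinitely many $k$, which gives both $\|w^*\|\le a$ and $\|w^*\|\ge1-a$. The distance from a functional to $F$ equals its norm on the common kernel of $F$. Passing inductively to a subsequence, we may therefore choose $z_k\in X$ with
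$$\|z_k\|\le3,\qquad\langle z_k^*,z_k\rangle=1,\qquad|\langle z_l^*,z_k\rangle|\le\tfrac12\quad(l\ne k). \tag{4.5}$$

For each $k$, take $2k$ functionals as in Proposition 2.3(iii) and group them in pairs. From each pair form a combination that vanishes at $z_k$ and whose coefficients have moduli summing to one. This produces $u_{k,1}^*,\dots,u_{k,k}^*\in\mathbf B^*$ such that
$$\langle u_{k,j}^*,z_k\rangle=0,\qquad\Big\|\sum_jt_ju_{k,j}^*\Big\|\ge\beta_k\sum_j|t_j|,\qquad\beta_k:=\tfrac12(2k)^{1/p(X^*)-1}. \tag{4.6}$$
Set $a_{k,j}^*=z_k^*+\frac1{12}u_{k,j}^*$, take $C=X$, and define
$$g_{k,j}(x)=\langle a_{k,j}^*,x\rangle-1,\qquad g_\infty(x)=\tfrac16\|x\|-1 .$$
These functions are 2-Lipschitz. When the pairs $(k,j)$ are listed in a sequence, $\limsup g_{k,j}(x)\le\frac1{12}\|x\|-1$. Thus the system is regular by Lemma 4.1.

Fix $m$, let $k=2m$, and put $x^*=-\frac1k\sum_ja_{k,j}^*$. By (4.5) and (4.6), the constraints $g_{k,1},\dots,g_{k,k}$ vanish at $z_k$, while all others are at most $-\frac14$ there. Hence $V(x^*)=-1$. Suppose that nonnegative multipliers $(\lambda_i)$, at most $m$ of them nonzero, satisfy
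$$\langle x^*,z\rangle+\sum_i\lambda_ig_i(z)\ge-1-\varepsilon\qquad\text{for all }z\in X. \tag{4.7}$$
Taking $z=z_k$ shows that the multipliers other than $\lambda_{k,1},\dots,\lambda_{k,k}$ have sum at most $4\varepsilon$.

Put $t_j=\lambda_{k,j}-1/k$. The left side of (4.7) is bounded below and is the sum of $\sum_jt_ja_{k,j}^*$ and an $8\varepsilon$-Lipschitz function. Therefore $\|\sum_jt_ja_{k,j}^*\|\le8\varepsilon$. Evaluation at $z_k$ gives $|\sum_jt_j|\le24\varepsilon$, and so
$$\tfrac1{12}\Big\|\sum_jt_ju_{k,j}^*\Big\|\le32\varepsilon .$$
At least half of the $t_j$ equal $-1/k$, so (4.6) yields $\varepsilon\ge\beta_k/768$. Since $\|x^*\|\le2$, we obtain
$$e_m\ge\beta_{2m}/1536\ge m^{1/p(X^*)-1}/6144 .\qquad ∎$$

The sufficiency parts of (3) and (4) in the next theorem are well known, and are included to complete the classification.

**Theorem 4.2** *Let $X$ be a Banach space. For a regular system on $X$, consider the following statements.*

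(i) *$V_m(f)\to V(f)$ for every objective $f$.*

(ii) *$V_m(f)\to V(f)$ uniformly over the 1-Lipschitz objectives.*

(iii) *For every objective $f$ there is $m$ with $V_m(f)=V(f)$.*

(iv) *There is $m$ with $V_m(f)=V(f)$ for every objective $f$.*

*Then*

(1) (i) *holds for all regular systems if and only if $X$ contains no copy of $c_0$;*

(2) (ii) *holds for all regular systems if and only if $X$ has nontrivial type;*

(3) (iii) *holds for all regular systems if and only if $X$ is reflexive;*

(4) (iv) *holds for all regular systems if and only if $X$ is finite-dimensional.*

*Proof* (1) Sufficiency follows from Theorem 4.1. Conversely, let $Z\subseteq X$ have a basis $(z_n)$ equivalent to the unit vector basis of $c_0$. Extend its coefficient functionals to $z_n^*\in X^*$ with $\|z_n^*\|\le L$ for all $n$. Take $C=X$ and
$$g_n(x)=|\langle z_n^*,x\rangle|-1,\qquad g_\infty(x)=2L\operatorname{dist}(x,Z)-1 .$$
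Each $x\in S$ lies within $1/L$ of an element of $Z$, whose coefficients then have modulus at most $2$. Hence $S$ is bounded. Since
$$\limsup_n|\langle z_n^*,x\rangle|\le L\operatorname{dist}(x,Z),$$
Lemma 4.1 shows that the system is regular.

Let $x^*=\sum_n2^{-n}z_n^*$. Any finitely many constraints are constant on the line $\mathbb Rz_n$ for all large $n$, whereas $x^*$ is not. Thus $V_\infty(x^*)=-\infty<V(x^*)$. In particular, both conclusions of Theorem 4.1 fail for this system.

(2) This follows from Propositions 4.1 and 2.3(i).

(3) If $X$ is reflexive, every linear objective attains its minimum on $K$. The BCQ and Lemma 2.1 then give (iii).

Suppose that $X$ is not reflexive. By James' theorem [21], some $x_0^*$ of norm one does not attain its norm. Choose $x^{**}\in X^{**}$ of norm one with $x^{**}(x_0^*)=1$. Then $x^{**}\notin X$. Put $H=\{x^*:x^{**}(x^*)=1\}$.

We claim that $D\cap H$ has empty interior in $H$ whenever $D$ is weak\* closed and $x^{**}\le1$ on $D$. Otherwise $D$ contains $h^*+r(\mathbf B^*\cap\ker x^{**})$ for some $h^*\in H$ and $r>0$. Then $x^{**}\le0$ on the weak\* closure of $\mathbf B^*\cap\ker x^{**}$. By symmetry $x^{**}$ vanishes there, so $\mathbf B^*\cap\ker x^{**}$ is weak\* closed. The Krein–Šmulian theorem [21] gives $x^{**}\in X$, a contradiction.

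Start with $D_0=\mathbf B^*$ and $h_0^*=x_0^*$. The claim allows us to choose $u_n^*\in\ker x^{**}$ successively so that
$$h_n^*:=h_{n-1}^*+u_n^*\notin D_{n-1},\qquad\|u_n^*\|\le4^{-n}\min\{1,d_1,\dots,d_{n-1}\},$$
where
$$d_n:=\operatorname{dist}(h_n^*,D_{n-1}),\qquad x_n^*:=x_0^*+2^nu_n^*,\qquad D_n:=\operatorname{conv}(D_{n-1}\cup\{x_n^*\}).$$
Indeed, each $D_n$ is weak\* compact and $x^{**}\le1$ on it. We have $x_n^*\to x_0^*$, and
$$h^*:=\lim_nh_n^*=\sum_{n\ge1}2^{-n}x_n^* .$$
Since $\|h^*-h_n^*\|<d_n$ for every $n\ge1$, the functional $h^*$ belongs to no $D_n$.

Take $C=X$, $g_n=x_n^*-1$ and $g_\infty=\|\cdot\|-1$. Because $x_0^*<1$ at every point of $\mathbf B$, this system is regular by Lemma 4.1. Clearly $V(-h^*)\ge-1$. If $V_m(-h^*)\ge-1$ for some $m$, Remark 4.2 shows that $h^*\le1$ on the set defined by $g_1,\dots,g_N,g_\infty$ for some $N$. By the bipolar theorem, $h^*\in D_N$, which is impossible. Hence (iii) fails.

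(4) If $\dim X<\infty$, each element of $N'(x)$ is a nonnegative combination of at most $\dim X$ active subgradients, by Carathéodory's theorem. The sufficiency argument in (3) then gives (iv). The converse follows from Proposition 4.1(ii). ∎

## 5 Applications to Approximation with Constraints

A family $\{C,C_i:i\in I\}$ of closed convex sets with intersection $K$ has the *strong CHIP* if
$$N_K(x)=N_C(x)+\sum_{i\in I}N_{C_i}(x)\qquad\text{for every }x\in K,$$
where only finite sums are allowed; see [2]. For a finite set $F\subseteq I$, write $K_F=C\cap\bigcap_{i\in F}C_i$. The first application is a Helly type theorem.

**Corollary 5.1** *Suppose that $X$ contains no copy of $c_0$, and that $\{C,C_i:i\in I\}$ has the strong CHIP and a nonempty bounded intersection $K$. Suppose that $I$ is a $\sigma$-compact Hausdorff space and that $i\mapsto\operatorname{dist}(z,C_i)$ is upper semicontinuous for each $z\in C$. Then*

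(i) *there are $m$ and $M$ such that each $x^*\in X^*$ satisfies $\sup_{K_F}x^*\le M\|x^*\|$ for some $F$ with $|F|\le m$;*

(ii) *for every continuous seminorm $\nu$ on $X$ and every $x\in X$,*
$$\inf_{z\in K}\nu(x-z)=\sup_{F\text{ finite}}\ \inf_{z\in K_F}\nu(x-z).$$

*Proof* Put $g_i=\operatorname{dist}(\cdot,C_i)$. At each $z\in K$ all constraints are active and $\operatorname{cone}\partial g_i(z)=N_{C_i}(z)$. Thus the strong CHIP is the BCQ for this system. Assertion (i) follows from (4.1) applied to $-x^*$. Assertion (ii) follows from Theorem 4.1(ii), since $V_\infty(f)\le\sup_F\inf_{K_F}f\le V(f)$ for every objective $f$. ∎

The second application concerns approximation with restricted ranges. On a finite-dimensional space of continuous functions, range constraints with a Slater point satisfy the BCQ [1, 3]. On the following infinite-dimensional spaces they never do.

**Corollary 5.2** *Let $T\subset\mathbb R^d$ be compact and let $0<\alpha\le1$. Let $X$ be a closed subspace of $C(T)$ that contains no copy of $c_0$ and contains infinitely many linearly independent $\alpha$-Hölder functions. Let $l,u\in C(T)$, and suppose that the system*
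$$l(t)-x(t)\le0,\qquad x(t)-u(t)\le0,\qquad t\in T,$$
*has a solution in $X$. Then the BCQ relative to $X$ fails at some solution.*

*Proof* Suppose that the BCQ holds everywhere. The solution set is bounded, so Theorem 4.1(i) applies. A linear functional that is bounded below on $X$ is zero. Hence (4.1) shows that every element of $X^*$ is a linear combination of $m$ point evaluations.

Let $x_1,\dots,x_N\in X$ be linearly independent and $\alpha$-Hölder. The map
$$\mathbb R^m\times T^m\to\mathbb R^N,\qquad(s,t)\mapsto\Big(\sum_{j=1}^ms_jx_k(t_j)\Big)_{k=1}^N,$$
is then onto. It is $\alpha$-Hölder on bounded sets, so its range has Hausdorff dimension at most $m(d+1)/\alpha$. This is impossible for $N>m(d+1)/\alpha$. ∎
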